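# On the Power of One Fresh Letter in Sub-Propositional Fragments of Modal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Horn, Krom, and core fragments of modal logic, and their box and diamond sub-fragments, are usually compared through translations that may introduce fresh propositional letters. We ask how much a single such letter can do, over the class of all frames. We prove that it can simulate any existential second-order sentence, up to an encoding of structures as Kripke models, with one modality and with binary Horn clauses whose literals contain only diamonds. This has two consequences for every fragment except Horn box and core box. First, every non-trivial problem in NP is polynomial-time equivalent to deciding whether a finite model can be extended by one letter so as to satisfy a fixed formula. Second, verifying that one formula is a translation of another is many-one equivalent to second-order validity, already with one fresh letter. In the two remaining fragments the first problem is always in P, and the second is ExpTime-complete.

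## 1 Introduction

Naming a subformula by a fresh letter is among the most common steps in automated reasoning, and it matters most when the target language is weak. Bresolin, Muñoz-Velasco, and Sciavicco [3] compared ten languages: the multi-modal logic $\mathbf K_N$, its Horn, Krom, and core fragments, and the box and diamond sub-fragments of these three. They obtained a weak hierarchy, where translations keep the alphabet, and a strong one, where fresh letters are allowed, and they showed that the two differ. In [4] they extended the comparison to other logics, and proved that satisfiability is tractable in the Horn box fragment.

A strong translation promises that every model of the original formula can be extended to a model of the new one. One may ask how hard it is to decide whether a given model has such an extension, and how hard it is to verify the promise for all models. Without fresh letters, these are model checking and equivalence, which lie in P and in PSpace. We are not aware of any study of what happens in the fragments of [3] when the first fresh letter is added.

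The closest results on verification come from description logic, where the corresponding notion is model conservativity [2, 11]. It is undecidable for $\mathcal{ALC}$ [14] and for $\mathcal{EL}$ [10, 15]. Those results concern axioms imposed at every world, in languages with unrestricted conjunction. For the full modal language, Thomason [21] reduced second-order logic to consequence over frames. More recently, Pawlowski [16] showed that unification in $\mathbf K$ is undecidable with one variable. There the value of the variable must be given by a formula, so the problem is recursively enumerable.

Extending a finite model by one letter resembles Boolean constraint satisfaction, where every problem is in P or NP-complete [18]. It also resembles existential second-order logic with a universal Horn or Krom matrix, which is tractable [7]. Dichotomies are known to fail, unless $\mathrm P=\mathrm{NP}$, for some extensions of constraint satisfaction [6] and for ontology-mediated queries with closed roles [13].

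In this paper we settle both questions for all ten languages, over the class of all frames. The main result (Theorem 6) is that core diamond formulas with one modality and one fresh letter simulate existential second-order logic. We use no universal or converse modality and no fresh relation; the modal depth and the number of non-fresh letters depend on the simulated sentence. It follows that eight of the languages realize all of NP, up to polynomial-time equivalence, and have a verification problem as hard as second-order logic. The other two are the fragments shown in [3] to be closed under intersection of models, and for them verification is ExpTime-complete.

We borrow from [14, 15] the idea of using fresh symbols to expose defects in an intended encoding. Representing many letters by one, by means of distances, is also a familiar device [8]. The difficulty here is that the model is not ours to choose, so the same letter must also detect every failure of its own representation.

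## 2 Preliminaries

We follow the syntax of [3], and refer to [1] for basic modal logic. Fix $N\ge1$ modalities $\alpha$. *Positive literals* are given by
$$\lambda::=\top\mid p\mid\Diamond_\alpha\lambda\mid\Box_\alpha\lambda,$$
and a *clause* is a formula
$$\nabla(\neg\lambda_1\vee\dots\vee\neg\lambda_n\vee\lambda_{n+1}\vee\dots\vee\lambda_{n+m}),$$
where $\nabla$ is a possibly empty sequence of boxes. We often write clauses as implications. A conjunction of clauses belongs to $\mathbf K_N^{Horn}$ if $m\le1$ in each clause, to $\mathbf K_N^{Krom}$ if $n+m\le2$ in each clause, and to $\mathbf K_N^{core}$ if both conditions hold. A further superscript $\Box$ (resp., $\Diamond$) allows only boxes (resp., diamonds) in positive literals; it does not affect $\nabla$. The unrestricted language is $\mathbf K_N^{Bool}$.

A *model* over an alphabet $\mathcal P$ has a non-empty set $W$ of worlds, relations $R_\alpha$, and a set $V(p)\subseteq W$ for each $p\in\mathcal P$. Our lower bounds use one relation $R$, and ignore the others. We say that $x$ *sees* $y$ if $xRy$. We write $R^d(x)$ for the set of worlds reached from $x$ by a path of exactly $d$ steps, and in a pointed model $(M,w)$ we put $W_d=R^d(w)$. A world may belong to several of the sets $W_d$.

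Let $\psi$ be a formula. Its letters outside $\mathcal P$ are called *fresh*, and a pointed model $(M,w)$ over $\mathcal P$ *extends to* $\psi$ if some valuation of the fresh letters makes $\psi$ true at $w$. For fixed $\psi$ and finite $\mathcal P$, the *extension problem* asks whether a given finite pointed model extends to $\psi$. It is always in NP.

Now let $\mathcal P$ be the set of letters of a formula $\varphi$. We say that $\varphi'$ is a *translation* of $\varphi$ if the pointed models that extend to $\varphi'$ are exactly those of $\varphi$. This is the condition behind the strong hierarchy of [3]. The *verification problem* for a language asks, given two of its formulas, whether the second is a translation of the first. A *counterexample* to $(\varphi,\varphi')$ is a pointed model of $\varphi$ that does not extend to $\varphi'$. Thus, $\varphi'$ is a translation of $\varphi$ if and only if $\varphi'\to\varphi$ is valid and there is no counterexample. We tacitly add clauses $p\to p$ to $\varphi$ for letters that are meant to be non-fresh.

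We work in ZFC, and second-order logic has its standard semantics. A $\Sigma^1_1$ sentence is an existential second-order sentence, with equality, over a finite signature $\sigma$ of relation symbols of positive arity. By naming subformulas, it can be effectively put in the equivalent Skolem form
$$\exists\bar S\,\forall x_1\dots x_r\,\exists x_{r+1}\dots x_n\,\beta,\tag{1}$$
where $\bar S$ are relation variables and $\beta$ is quantifier-free. We use the following known results.

- **(F1)** From a second-order sentence one can compute a $\Sigma^1_1$ sentence that is valid if and only if the former is [9]; see also [19].
- **(F2)** For every language in NP, some $\Sigma^1_1$ sentence holds in exactly those finite structures that represent its non-empty words [5].
- **(F3)** Satisfiability for the modal $\mu$-calculus with converse modalities and nominals is in ExpTime [17].
- **(F4)** Deciding whether a unimodal formula is *globally satisfiable*, that is, true at every world of some model, is ExpTime-complete [20].

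## 3 Graphs, Tests, and Second-Order Sentences

In this section we encode structures as graphs, in such a way that incorrect encodings can be recognized by binary clauses. For the moment we allow many fresh letters, and impose clauses everywhere.

A *graph* is a unimodal model over a finite alphabet $\mathcal U$ of *colours*. A *$U$-vertex* is a vertex that has the colour $U$, possibly among others. Letters outside $\mathcal U$ are called *pebbles*. Consider clauses of the forms
$$p\to U,\qquad p\to\Diamond p',\qquad\neg\Diamond^ap\vee\neg\Diamond^bq,$$
where $p,p'$ are pebbles, $U$ is a colour, $q$ is a pebble or a colour, and $0\le a,b\le2$. A finite set of such clauses is *acyclic* if the pairs $(p,p')$ for which it contains $p\to\Diamond p'$ form an acyclic relation. A *test* is either an acyclic set or the *path test* $\{p\to\Diamond p\}$. A graph *passes* a test if its pebbles can be interpreted by non-empty sets so that its clauses hold at every vertex.

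A graph is *ordered* if it has no infinite path (and hence no cycle), and any two distinct vertices with the same colours are joined, in one direction, by a path of length two. In an ordered graph, distinct vertices cannot have both the same colours and the same successors: a path of length two from one to the other would give a cycle.

**Lemma 1.** *The following can be constructed effectively:*

1. *for colours $U,U'$, a test that is passed exactly when some $U$-vertex sees no $U'$-vertex, and a test that is passed exactly when some $U$-vertex and some $U'$-vertex have no common predecessor;*
2. *a finite set of tests such that a graph passes none of them if and only if it is ordered;*
3. *for an existential first-order sentence $\varepsilon$ about graphs, a finite set of tests such that an ordered graph passes one of them if and only if it satisfies $\varepsilon$.*

*Proof.* For the first item, take
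$$\{p\to U,\ \neg p\vee\neg\Diamond U'\}\quad\text{and}\quad\{p\to U,\ p'\to U',\ \neg\Diamond p\vee\neg\Diamond p'\}.$$

For $c\subseteq\mathcal U$, let $col(p,c)$ consist of the clauses $p\to U$ for $U\in c$ and $\neg p\vee\neg U$ for $U\notin c$. For the second item, take the path test, which is passed exactly when there is an infinite path, and, for each $c$, the test
$$col(p,c)\cup col(p',c)\cup\{\neg p\vee\neg p',\ \neg p\vee\neg\Diamond^2p',\ \neg p'\vee\neg\Diamond^2p\}.$$

For the third item, write $\varepsilon$ as a disjunction of sentences $\exists\bar y\,\delta$, where $\delta$ is a conjunction of atoms and negated atoms that specifies the set $c_i$ of colours of each $y_i$. Eliminate equalities by identifying variables. Discard the disjuncts whose atoms $R(y_i,y_j)$ form a cycle, since they are false in ordered graphs. The test for a remaining disjunct contains:

- $col(p_i,c_i)$ and $\neg p_i\vee\neg\Diamond^2p_i$, for each variable $y_i$;
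- $p_i\to\Diamond p_j$, for each conjunct $R(y_i,y_j)$;
- $\neg p_i\vee\neg\Diamond p_j$, for each conjunct $\neg R(y_i,y_j)$;
- $\neg p_i\vee\neg p_j$, for each conjunct $y_i\ne y_j$.

Suppose that $\bar v$ satisfies $\delta$ in an ordered graph. Since there are no cycles, interpreting $p_i$ as $\{v_i\}$ passes the test. Conversely, in an ordered graph the first group of clauses forces each non-empty $p_i$ to be a singleton, and the clauses then say that these vertices satisfy $\delta$. ∎

We single out three colours $B$, $C$, and $E$. A *transversal* is a set of $B$-vertices that spans no edge, loops included, and contains a successor of every $C$-vertex. It is *proper* if it contains no $E$-vertex. The $E$-vertices will serve as exits, to be used when the encoding is defective.

**Lemma 2.** *From a $\Sigma^1_1$ sentence $\Psi$ over $\sigma$ one can compute a set of colours, a non-empty subset of required colours, and a finite set $\mathcal T$ of tests with the following properties. Call a graph a* code *if all required colours occur in it and it passes no test of $\mathcal T$.*

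1. *Every code is ordered, and $\{v\}$ is a transversal for each of its $E$-vertices $v$.*
2. *Every code $G$ determines a $\sigma$-structure $\mathfrak A(G)$ on a set of its vertices, and $\mathfrak A(G)\models\Psi$ if and only if $G$ has a proper transversal.*
3. *Every $\sigma$-structure $\mathfrak A$ has a code $G(\mathfrak A)$ with $\mathfrak A(G(\mathfrak A))\cong\mathfrak A$. It has exactly one $E$-vertex, which has no successors. It is finite if $\mathfrak A$ is finite, and has the cardinality of $\mathfrak A$ otherwise.*

*For fixed $\Psi$, both maps are computable in polynomial time on finite inputs.*

*Proof.* Let $\Psi$ have the form (1), where we may assume that $n$ is positive and bounds the arities in $\sigma$. Let $\Theta$ be the set of truth assignments to the atoms of $\beta$ that make $\beta$ true.

Consider a structure $\mathfrak A$ with domain $A$. A pair $(\theta,\bar a)\in\Theta\times A^n$ assigns truth values to the ground atoms obtained by substituting $\bar a$ for $\bar x$. Two pairs *clash* if they assign opposite values to some ground $\bar S$-atom. An *option* is a pair that does not clash with itself, and assigns to all equalities and $\sigma$-atoms their values in $\mathfrak A$. Then:

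> (∗) $\mathfrak A\models\Psi$ if and only if there is a set of pairwise non-clashing options that contains, for each $\bar b\in A^r$, an option whose tuple begins with $\bar b$.

Indeed, such a set can be read off from witnesses for $\bar S$ and for the existential variables. Conversely, given the set, make a ground $\bar S$-atom true exactly when one of its options does.

The colours are $B,C,E$, the symbols of $\sigma$, the *sorts* $D,L_0,\dots,L_n$, a *port colour* for each sort, and the *tags* $\Theta\cup\{*\}$. The tags and $D$ are required. We impose the following axioms, where $1\le i\le n$.

- **(A1)** Every vertex has at most one sort, and $E$-vertices have none. The $L_0$-vertices have exactly one tag, and the other vertices have none.
- **(A2)** Every $L_i$-vertex sees an $L_{i-1}$-vertex and a $D$-vertex. Every $L_{i-1}$-vertex has a common predecessor with every $D$-vertex.
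- **(A3)** An $L_i$-vertex sees at most one $L_{i-1}$-vertex and at most one $D$-vertex. A vertex that sees an $L_{i-1}$-vertex and a $D$-vertex has sort $L_i$.

Say that an $L_0$-vertex *names* its tag. An $L_i$-vertex names $(\tau,a_1,\dots,a_i)$ if it sees the $D$-vertex $a_i$ and an $L_{i-1}$-vertex that names $(\tau,a_1,\dots,a_{i-1})$. Under (A1)–(A3), each $L_i$-vertex names exactly one tuple. If the required colours occur, then, by induction on $i$, every tuple consisting of a tag and $i$ vertices of sort $D$ is named.

- **(A4)** For $Q\in\sigma$ of arity $s$, two $L_n$-vertices whose tuples agree on $a_1,\dots,a_s$ agree on the colour $Q$.

The domain of $\mathfrak A(G)$ is the set of $D$-vertices, and $Q(a_1,\dots,a_s)$ holds when the corresponding $L_n$-vertices have colour $Q$. An *option vertex* is a vertex that names an option of $\mathfrak A(G)$.

- **(A5)** The $C$-vertices are the $L_n$-vertices that name a tuple with tag $*$. The $B$-vertices are the option vertices and the $E$-vertices.
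- **(A6)** Every $C$-vertex sees every $E$-vertex. A $C$-vertex sees an option vertex if and only if their tuples agree on $a_1,\dots,a_r$. Two option vertices are joined by an edge, in at least one direction, if and only if their options clash.

The failure of (A1) or (A3) is expressed by an existential sentence. So is the failure of each of (A4)–(A6), in graphs that contain the required colours and satisfy the preceding axioms. To see this, note that "$v$ names $(\tau,\bar a)$" is existential, so the unique tuple named by an $L_n$-vertex can be quantified existentially. Moreover, under (A4), both $Q(\bar a)$ and $\neg Q(\bar a)$ are existential: they say that some $L_n$-vertex whose coordinates begin with $\bar a$ has, respectively lacks, the colour $Q$. Being an option and clashing are Boolean combinations of these conditions and of equalities.

Let $\mathcal T$ consist of the tests given by Lemma 1 for the failure of (A2), for orderedness, and for these existential sentences. By considering the first axiom that fails, we see that the codes are exactly the ordered graphs that contain the required colours and satisfy (A1)–(A6). Item 1 follows from (A5), (A6), and the absence of loops. Item 2 follows from (∗): a proper transversal names a suitable set of options, and all the vertices that name the options of a suitable set form a proper transversal.

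For item 3, take $A$ as the set of $D$-vertices and a disjoint copy of $(\Theta\cup\{*\})\times A^i$ as the set of $L_i$-vertices. Add one $E$-vertex, and assign the other colours as intended. Well-order the sorted vertices so that the sorts appear in the order $D,L_0,\dots,L_n$, with the $C$-vertices last. Let $(\tau,a_1,\dots,a_i)$ see $(\tau,a_1,\dots,a_{i-1})$ and $a_i$. Add the edges prescribed by (A6), directing each clash from the greater vertex to the smaller one.

Finally, give each sorted vertex $v$ a new successor $o_v$. Its only colour is the port colour of the sort of $v$, and it sees all the vertices of that sort that are smaller than $v$.

The axioms hold by construction. The sorted vertices along any path decrease, so there is no infinite path. If $v'<v$ have the same sort, then $v,o_v,v'$ and $o_v,v',o_{v'}$ are paths, so the graph is ordered. The bounds on size and time are immediate. ∎

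## 4 Diamond and Krom Fragments

We now implement the tests and the search for a transversal with a single fresh letter $t$, by a formula evaluated at one world. Fix $\Psi$, and the colours and tests of Lemma 2.

We may assume that different tests use different pebbles. Number all the pebbles $p_4,\dots,p_{m-3}$, and put
$$h=m+3,\qquad k=|\mathcal T|+4,\qquad\ell=3k+3.$$
In the intended models, each vertex becomes a path of $h$ worlds, at *layers* $0,\dots,h-1$, that starts at distance $\ell$ from the root. The pebble $p_i$ is read from $t$ at layer $i$, and the colours are read at the last layer. Accordingly, for a clause $\gamma$ over pebbles and colours, let $\gamma^*$ be obtained by replacing
$$\Diamond^ap_i\ \text{ with }\ \Diamond^{ah+i}t,\qquad\Diamond^aU\ \text{ with }\ \Diamond^{ah+h-1}U,$$
and adding the prefix $\Box^\ell$. An additional pebble $p_m$ describes a transversal, through the *main clauses*
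$$(C\to\Diamond p_m)^*,\qquad(p_m\to B)^*,\qquad(\neg p_m\vee\neg\Diamond p_m)^*.$$

Next, we define $k$ *gadgets*, each with its own layers, clauses, and *demands*. The first four detect models that are not made of paths in the intended way.

- Gadgets 1 and 2 have layers $0,m-2,m-1$. Both have, for $d=\ell$ and for $d=\ell+h$, the clauses
$$\Box^d(t\to\Diamond^{m-2}t),\qquad\Box^d(t\to\Diamond^{m-1}t),\qquad\Box^{d+m-2}(\neg t\vee\neg\Diamond t).$$
The demand of gadget 1 is $\Diamond^\ell t$, and that of gadget 2 is $\Diamond^{\ell+h}t$.
- Gadget 3 has layers $2,3$, demand $\Diamond^{\ell+h+2}t$, and clauses
$$\Box^{\ell+3}t,\qquad\Box^{\ell+h+2}(\neg t\vee\neg\Diamond t).$$
- Gadget 4 has layers $1,m+1,m+2$, demand $\Diamond^{\ell+1}t$, and clauses
$$\Box^\ell(\Diamond t\to\Diamond^{m+1}t),\qquad\Box^\ell(\Diamond t\to\Diamond^{m+2}t),\qquad\Box^{\ell+m+1}(\neg t\vee\neg\Diamond t).$$
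- Gadgets $5,\dots,k$ correspond to the tests $\Gamma\in\mathcal T$. The gadget of $\Gamma$ has the clauses $\gamma^*$ for $\gamma\in\Gamma$. For each pebble $p_i$ of $\Gamma$, it has the layer $i$ and the demand $\Diamond^{\ell+i}t$.

Let $\chi$ be the conjunction of the main clauses, the clauses of all gadgets, and the *alarms*
$$\Diamond^{3j}t\to\delta\qquad(1\le j\le k,\ \delta\text{ a demand of gadget }j).$$

The non-fresh letters are the colours and $z_0,\dots,z_{h-1},e_1,\dots,e_k$. Let $\varphi$ be the conjunction of the following clauses.

- **(C1)** For $0\le a\le2$, $0\le i<h$, and $d=\ell+ah+i$: the clause $\Box^dz_i$, the clauses $\Box^d\neg z_{i'}$ for $i'\ne i$, and, if $i<h-1$, the clause $\Box^d\Diamond z_{i+1}$.
- **(C2)** For $1\le j\le k$: the clauses $\Box^{3j}\neg z_i$ for $i\ne m$, the clauses $\Box^{3j}\neg e_{j'}$ for $j'\ne j$, and $\Box^{3j}(z_m\to\Diamond^2E)$.
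- **(C3)** For $1\le j\le k$: the main clauses with $e_j$ in place of $t$.
- **(C4)** For each required colour $U$: the clause $\Diamond^{\ell+h-1}U$.

Both $\varphi$ and $\chi$ belong to $\mathbf K_1^{core,\Diamond}$, and neither contains $\top$.

In the next three lemmas, $(M,w)$ is an arbitrary pointed model of $\varphi$. Put
$$X=W_\ell\cup W_{\ell+h},\qquad Y_i=\bigcup_{a\le2}W_{\ell+ah+i}\quad(0\le i<h),\qquad H=\bigcup_{1\le j\le k}W_{3j}.$$
By (C1), the sets $Y_i$ are pairwise disjoint, and every world of $Y_i$ has a successor when $i<h-1$. By (C2), $H$ meets no $Y_i$ with $i\neq m$.

A *marking* is a valuation $T\subseteq W$ of $t$. A gadget *fires* if some marking satisfies its clauses and demands at $w$. The truth of these formulas depends only on the sets $T\cap Y_i$ for the layers $i$ of the gadget. Likewise, the truth of the main clauses depends only on $T\cap Y_m$.

**Lemma 3.** *$(M,w)$ extends to $\chi$ if and only if some gadget fires or some marking $T\subseteq Y_m\setminus H$ satisfies the main clauses.*

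*Proof.* The marking $Y_3$ satisfies the clauses of all gadgets. So, if $T\subseteq Y_m\setminus H$ satisfies the main clauses, then $T\cup Y_3$ satisfies $\chi$, as every alarm has a false antecedent.

Suppose that gadget $j$ fires with the marking $T_j$. Take the marking that agrees with $T_j$ on $Y_i$ for the layers $i$ of the gadget, with $V(e_j)$ on $Y_m$, and with $Y_3$ elsewhere. Different gadgets have disjoint layers, except for gadgets 1 and 2, which have the same clauses. Hence the clauses of all gadgets hold. The main clauses hold by (C3). The alarms of gadget $j$ have true consequents, and the other alarms have false antecedents by (C2).

Conversely, suppose that $T$ satisfies $\chi$ and no gadget fires. The alarms force $T\cap H=\emptyset$, so $T\cap Y_m$ is as required. ∎

For $x\in X$, write $[x]=R^{m-1}(x)$. Observe that $[x]=[y]$ implies $R^d(x)=R^d(y)$ for every $d\ge m-1$.

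**Lemma 4.** *The gadgets have the following properties.*

1. *Neither gadget 1 nor gadget 2 fires if and only if $R(s)=[x]$ for all $x\in X$ and $s\in R^{m-2}(x)$. In this case, for all $x,y\in X$ and $i\le m-2$,*
$$R^i(x)\cap R^i(y)\ne\emptyset\quad\Longrightarrow\quad[x]=[y].\tag{2}$$
2. *Gadget 3 does not fire if and only if every world of $W_{\ell+h+2}$ sees a world of $W_{\ell+3}$.*
3. *Assuming (2), gadget 4 does not fire if and only if $R(s)=R^{m+2}(x)$ for all $x\in W_\ell$ and $s\in R^{m+1}(x)$.*
4. *For fixed $\Psi$ and finite $M$, one can decide in polynomial time whether some gadget fires.*

*Proof.* For item 1, a marking that fires gadget 1 or 2 contains worlds $x\in X$, $s\in R^{m-2}(x)$, and $s'\in[x]$ such that $s$ does not see $s'$. Conversely, given three such worlds, the marking $\{x,s,s'\}$ fires one of the two gadgets, because the sets $Y_i$ are disjoint. As $R(s)\subseteq[x]$ always holds, the equivalence follows.

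Now assume that the condition holds, and let $u\in R^i(x)$ with $i\le m-2$. The set $R^{m-2-i}(u)$ is a non-empty subset of $R^{m-2}(x)$, so $R^{m-1-i}(u)=[x]$. This gives (2).

For item 2, a marking that fires gadget 3 contains $W_{\ell+3}$ and a world $s\in W_{\ell+h+2}$ with no marked successor. Conversely, if $s\in W_{\ell+h+2}$ sees no world of $W_{\ell+3}$, then $W_{\ell+3}\cup\{s\}$ fires the gadget.

For item 3, a marking that fires gadget 4 yields $x\in W_\ell$, $s\in R^{m+1}(x)$, and $s'\in R^{m+2}(x)\setminus R(s)$. Conversely, given these worlds, choose $u\in R(x)$ and take the marking $\{u,s,s'\}$. If $y\in W_\ell$ satisfies $\Diamond t$, then $y$ sees $u$, so $[y]=[x]$ by (2). Thus $s\in R^{m+1}(y)$ and $s'\in R^{m+2}(y)$, and the gadget fires.

For item 4, first check the conditions of items 1–3, in this order. If they hold, we have (2), and only the gadgets of the tests remain.

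Consider the path test, with pebble $p_i$. Start with the marking $Y_i$. Whenever $x\in W_\ell$ and $R^{h+i}(x)$ contains no marked world, unmark $R^i(x)$. This computes the greatest subset of $Y_i$ that satisfies the clause, and the gadget fires if and only if that subset satisfies the demand.

Now suppose that $T$ fires the gadget of an acyclic test. Select one world of $T$ for each demand. For each selected world $u\in W_{\ell+i}$ and each clause $p_i\to\Diamond p_j$ of the test, take $x\in W_\ell$ with $u\in R^i(x)$, and select one world of $T\cap R^{h+j}(x)$. By (2), the set $R^{h+j}(x)$ does not depend on the choice of $x$. The selected worlds therefore satisfy the demands and the clauses $(p_i\to\Diamond p_j)^*$. They also satisfy the other clauses, in which $t$ occurs only negatively. By acyclicity, their number is bounded by a constant that depends only on the test. It suffices to try all markings of at most that size. ∎

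**Lemma 5.** *Suppose that no gadget fires. Then there is a code $G(M,w)$ with vertex set $\{[x]:x\in X\}$ such that:*

1. *the sets $R^m(x)$, for $x\in X$, partition $Y_m$, with one block for each vertex $[x]$;*
2. *a marking $T\subseteq Y_m$ satisfies the main clauses if and only if the vertices whose blocks meet $T$ form a transversal;*
3. *only blocks of $E$-vertices can meet $H$.*

*Proof.* Let $y\in W_{\ell+h}$. The set $R^2(y)$ is non-empty, so Lemma 4(2) shows that $R^3(y)$ meets $R^3(x)$ for some $x\in W_\ell$. By (2), $[y]=[x]$. Hence every vertex has a representative in $W_\ell$. Moreover, $R^h(y)=R^h(x)\subseteq W_{\ell+h}$, so $X$ is closed under $R^h$ and $Y_0=X$.

Give $[x]$ the colour $U$ when $x$ satisfies $\Diamond^{h-1}U$, and let its successors be the vertices $[y]$ with $y\in R^h(x)$. These definitions do not depend on the representative $x$. All required colours occur, by (C4).

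Say that a marking *represents* a set $I$ of vertices at layer $i$ if, for every $x\in X$, the world $x$ satisfies $\Diamond^it$ exactly when $[x]\in I$. If so, and $p_i$ is interpreted as $I$, then induction on $a$ shows that $x$ satisfies $\Diamond^{ah+i}t$ if and only if $[x]$ satisfies $\Diamond^ap_i$. The same induction applies to colours. Therefore, when the pebbles of a clause $\gamma$ are represented at their layers, $\gamma^*$ holds at $w$ if and only if $\gamma$ holds at every vertex. Also, the demand $\Diamond^{\ell+i}t$ holds if and only if $I\neq\emptyset$.

By (2), for $i\le m-2$ every set $I$ is represented at layer $i$ by $\bigcup_{[x]\in I}R^i(x)$. Thus, if the graph passed a test, the gadget of that test would fire. So the graph is a code and, in particular, it is ordered.

Let $x\in X$ and $u\in R^m(x)$. Since $u$ has a successor, Lemma 4(3), applied to a representative of $[x]$ in $W_\ell$, gives
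$$R^2(u)=R^{h-1}(x).\tag{3}$$
If $R^m(x)$ and $R^m(y)$ meet, then by (3) the vertices $[x]$ and $[y]$ have the same colours and the same successors. As the graph is ordered, $[x]=[y]$. Conversely, $[x]=[y]$ implies $R^m(x)=R^m(y)\ne\emptyset$. This proves item 1.

Consequently, every $T\subseteq Y_m$ represents at layer $m$ the set of vertices whose blocks it meets, which gives item 2. Finally, if $u\in R^m(x)\cap H$, then $u$ satisfies $\Diamond^2E$ by (C1) and (C2). By (3), $[x]$ is an $E$-vertex. ∎

We call a pointed model of $\varphi$ *regular* if no gadget fires and the block of every $E$-vertex is contained in $H$.

**Theorem 6.** *From a $\Sigma^1_1$ sentence $\Psi$ over $\sigma$ one can compute $\mathbf K_1^{core,\Diamond}$-formulas $\varphi$ and $\varphi'$, not containing $\top$, such that $\varphi'$ implies $\varphi$ and has exactly one fresh letter. The pointed models of $\varphi$ are divided into regular and non-regular ones, and:*

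1. *every non-regular model of $\varphi$ extends to $\varphi'$;*
2. *every regular model $(M,w)$ determines a $\sigma$-structure $\mathfrak A(M,w)$, no larger than $M$, and it extends to $\varphi'$ if and only if $\mathfrak A(M,w)\models\Psi$;*
3. *every $\sigma$-structure $\mathfrak A$ is, up to isomorphism, determined by a regular model, which is finite if $\mathfrak A$ is finite and has the cardinality of $\mathfrak A$ otherwise;*
4. *for fixed $\Psi$ and finite inputs, regularity can be decided, and the maps of items 2 and 3 can be computed, in polynomial time.*

*Proof.* Take $\varphi$ as above and $\varphi'=\varphi\wedge\chi$.

Consider a non-regular model. If a gadget fires, Lemma 3 applies. Otherwise, the block of some $E$-vertex contains a world $u\notin H$. By Lemmas 2(1) and 5(2), the marking $\{u\}$ satisfies the main clauses, and Lemma 3 applies again.

In a regular model, Lemma 5(3) shows that $Y_m\setminus H$ is exactly the union of the blocks of the vertices without colour $E$. By Lemmas 3 and 5(2), the model extends to $\varphi'$ if and only if $G(M,w)$ has a proper transversal. Item 2 follows from Lemma 2(2), with $\mathfrak A(M,w)=\mathfrak A(G(M,w))$.

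For item 3, let $G=G(\mathfrak A)$, and let $f$ be its $E$-vertex. Build a model as follows.

- For each vertex $v$, take a path $(v,0),\dots,(v,h-1)$. Let $(v,h-1)$ see $(v',0)$ whenever $v$ sees $v'$.
- Replace $(f,m)$ by $k$ copies $g_1,\dots,g_k$, each with the same predecessor and successor as $(f,m)$.
- Add a path $w=u_0,u_1,\dots,u_{\ell-1}$. Let $u_{\ell-1}$ see every $(v,0)$, and let $u_{3j-1}$ see $g_j$ for $1\le j\le k$.
- Make $z_i$ true exactly at layer $i$, where the $g_j$ belong to layer $m$, and make $e_j$ true only at $g_j$. Put the colours of $v$ on $(v,h-1)$.

Since $f$ has no successors, every path from $g_j$ ends after two steps. Hence $W_{3j}=\{u_{3j},g_j\}$, the set $W_{\ell+i}$ is the whole of layer $i$, and $W_{\ell+ah+i}$ is contained in that layer. This gives (C1), (C2), and (C4). Condition (C3) holds because $\{f\}$ is a transversal.

The conditions in Lemma 4(1)–(3) hold, so none of the first four gadgets fires. If a marking fired the gadget of a test, then interpreting $p_i$ as $\{v:(v,i)\text{ is marked}\}$ would make $G$ pass that test. Thus no gadget fires. The graph of Lemma 5 is isomorphic to $G$, and the block of $f$ is $\{g_1,\dots,g_k\}\subseteq H$. So the model is regular, and it determines a copy of $\mathfrak A$.

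Item 4 follows from Lemmas 2 and 4(4), and from the explicit constructions. ∎

We can now answer both questions for eight of the ten languages.

**Theorem 7.** *Let $N\ge1$, and let $\mathbf L$ be any of the ten languages other than $\mathbf K_N^{Horn,\Box}$ and $\mathbf K_N^{core,\Box}$. Then:*

1. *every problem in NP that has both positive and negative instances is equivalent, under polynomial-time many-one reductions, to the extension problem of an $\mathbf L$-formula with one fresh letter;*
2. *the verification problem for $\mathbf L$ is many-one equivalent to second-order validity, and so is its restriction to one fresh letter.*

*Proof.* All these languages contain $\mathbf K_1^{core,\Diamond}$, except $\mathbf K_N^{Krom,\Box}$. For the latter, replace every letter in the formulas of Theorem 6 by its negation. A literal $\Diamond^dp$ becomes $\neg\Box^dp$, so we obtain Krom box formulas, for which the theorem holds after complementing all valuations. It therefore suffices to work with the formulas of Theorem 6.

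Let $\Lambda$ be a problem as in item 1, and let $\Psi$ be given by (F2). To reduce $\Lambda$ to the extension problem of $\varphi'$, map a word to the regular model of its structure, treating the empty word separately. For the converse reduction, take a finite pointed model.

- If it falsifies $\varphi$, output a fixed negative instance.
- If it satisfies $\varphi$ and is not regular, output a fixed positive instance.
- Otherwise, output the word represented by $\mathfrak A(M,w)$, or a fixed negative instance if this structure represents no word.

Both reductions are correct and run in polynomial time, by Theorem 6.

For item 2, Theorem 6 shows that $\varphi'$ is a translation of $\varphi$ if and only if $\Psi$ is valid. Together with (F1), this gives the lower bound. Conversely, an arbitrary $\varphi'$ with fresh letters $\bar q$ is a translation of $\varphi$ if and only if
$$\forall x\,\bigl(ST_x(\varphi)\leftrightarrow\exists\bar q\;ST_x(\varphi')\bigr)$$
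is valid, where $ST$ is the standard translation into first-order logic. ∎

**Corollary 8.** *For each language of Theorem 7, with one modality and one fresh letter:*

1. *if $\mathrm P\ne\mathrm{NP}$, some extension problem is neither in P nor NP-complete;*
2. *verification restricted to finite models is $\Pi^0_1$-complete;*
3. *one can write down formulas $\varphi,\varphi'$ for which ZFC proves that $\varphi'$ is a translation of $\varphi$ if and only if the continuum hypothesis holds;*
4. *there is a pair of formulas that, for each infinite cardinal $\kappa$, has a counterexample of size at most $\kappa$ if and only if there is a strongly inaccessible cardinal $\le\kappa$.*

*Proof.* Item 1 follows from Ladner's theorem [12]. By Theorem 6, the pair obtained from $\Psi$ has a finite counterexample if and only if $\neg\Psi$ has a finite model. The same holds for size at most $\kappa$, for each infinite $\kappa$. Trakhtenbrot's theorem then gives hardness in item 2, and membership follows by enumerating the finite models.

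For item 3, apply (F1) and Theorem 6 to a second-order sentence that is valid if and only if the continuum hypothesis holds [19]. For item 4, let $\Psi$ be the negation of second-order ZFC, which is a $\Sigma^1_1$ sentence. By Zermelo's theorem, the models of second-order ZFC are, up to isomorphism, the ranks $V_\lambda$ with $\lambda$ strongly inaccessible [19], and these have size $\lambda$. ∎

Our construction uses $t$ at many *depths*, where the depth of an occurrence is the number of modalities in whose scope it lies. The translations between Krom fragments in [3] use each fresh letter at one depth only. A routine argument shows that this difference matters.

**Proposition 9.** *Verification is decidable for pairs of $\mathbf K_N^{Bool}$-formulas in which each fresh letter occurs at only one depth.*

*Proof.* Let $d$ bound the modal depths of $\varphi$ and $\varphi'$, and let $(M,w)$ be a counterexample. For $i\le d$ and a world $x$ reached from $w$ in $i$ steps, along any relations, let $\langle x\rangle_i$ consist of $i$ and the set of formulas over $\mathcal P$ of modal depth at most $d-i$ that hold at $x$. These pairs form a model $M'$ of computably bounded size. In it, $\langle x\rangle_i$ has the letters of $x$ and, for $i<d$, has the $\alpha$-successors $\langle y\rangle_{i+1}$ with $xR_\alpha y$. This is well defined, since there are finitely many inequivalent formulas of each depth. Clearly, $\varphi$ holds at $\langle w\rangle_0$.

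Suppose that $(M',\langle w\rangle_0)$ extends to $\varphi'$. Make a fresh letter of depth $i$ true at $x$ exactly when $\langle x\rangle_i$ is defined and satisfies it. By induction, each occurrence of a subformula at depth $i$ has the same value at $x$ and at $\langle x\rangle_i$. So $(M,w)$ extends to $\varphi'$, a contradiction. Hence it suffices to check the validity of $\varphi'\to\varphi$ and to search for a counterexample of bounded size. ∎

## 5 Horn and Core Box Fragments

In the two remaining fragments, a model that has a suitable extension has a least one. This makes both problems much easier.

**Theorem 10.** *Every $\mathbf K_N^{Horn,\Box}$-formula has its extension problem in P. Whether a given $\mathbf K_N^{Horn,\Box}$-formula $\varphi'$ is a translation of a given $\mathbf K_N^{Bool}$-formula $\varphi$ can be decided in ExpTime. Both bounds hold for any number of fresh letters.*

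*Proof.* For a word $u$ of modalities, write $\Box_u$ for the corresponding sequence of boxes, and $\Diamond^-_u$ for the sequence of converse diamonds that traverses $u$ backwards. A clause of $\varphi'$ is a *rule for $q$* if it has the form $\Box_u(\beta\to\Box_vq)$, where $q$ is fresh and $\beta$ is a conjunction of positive literals. The other clauses are *constraints*. Let $\Xi$ be the disjunction of the negations of the constraints.

Let $o$ be a nominal for the point of evaluation $w$, and for each fresh $q$ put
$$\Phi_q=\bigvee\bigl\{\Diamond^-_v(\beta\wedge\Diamond^-_uo)\ :\ \Box_u(\beta\to\Box_vq)\text{ is a rule}\bigr\}.$$
The fresh letters occur only positively in $\Xi$ and in the $\Phi_q$. The rules hold at $w$ if and only if $\Phi_q\to q$ holds everywhere, for every $q$. So there is a least valuation $V_0$ of the fresh letters that satisfies the rules, and the model extends to $\varphi'$ if and only if $\Xi$ is false at $w$ under $V_0$. On finite models, $V_0$ can be computed by iteration in polynomial time.

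For verification, we check the validity of $\varphi'\to\varphi$ in PSpace, and then look for a counterexample. Expanding the simultaneous fixed point could take exponential space, so we encode it with one variable $Z$. Take a new modality $s_q$ for each fresh $q$, and put
$$\Omega=\mu Z.\bigwedge_q\Box^-_{s_q}\,\Phi_q[\Diamond_{s_p}Z/p],\qquad\zeta=o\wedge\varphi\wedge\Xi[\Diamond_{s_p}\Omega/p],$$
where the substitutions apply to all fresh $p$. The formula $\zeta$ has polynomial size. By (F3), it suffices to show that it is satisfiable if and only if there is a counterexample.

Suppose that $\zeta$ holds at $w$. Let $J$ be the set of worlds $y$ such that, for every $q$, all $s_q$-predecessors of $y$ belong to $V_0(q)$. When $Z$ denotes $J$, each $\Diamond_{s_p}Z$ denotes a subset of $V_0(p)$. By monotonicity, $\Phi_q[\Diamond_{s_p}Z/p]$ then denotes a subset of $V_0(q)$. So $J$ is a prefixed point, and it contains the extension of $\Omega$. Therefore $\Diamond_{s_p}\Omega$ denotes a subset of $V_0(p)$, and $\Xi$ holds at $w$ under $V_0$. Forgetting the new symbols gives a counterexample.

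Conversely, take a counterexample. For each world $x$ and fresh $q$, add a world $(x,q)$ whose only incident edge is an $s_q$-edge from $x$. Let $V_1(q)$ be the set of old worlds that satisfy $\Diamond_{s_q}\Omega$. The fixed-point equation at $(x,q)$ says that $x\in V_1(q)$ if and only if $x$ satisfies $\Phi_q$ under $V_1$. Hence $V_1$ satisfies the rules and contains $V_0$. So $\Xi$ holds at $w$ under $V_1$, which means that $\zeta$ holds at $w$. ∎

Both bounds are reached with the first fresh letter.

**Theorem 11.** *For $\mathbf K_1^{core,\Box}$ with one fresh letter:*

1. *some extension problem is P-complete;*
2. *the verification problem is ExpTime-hard.*

*Proof.* For item 1, take
$$\Box(\Box t\to\Box^2t)\wedge\Box^2(a\to t)\wedge\Box^3(\neg t\vee\neg b),$$
with $t$ fresh. Given a propositional Horn formula, create a world without successors for each variable and for $\bot$, and make $b$ true only at the latter. The root sees one world for each clause. This world sees the premises of the clause and a private $a$-world, which in turn sees the conclusion. The model extends to our formula if and only if the Horn formula is satisfiable, which is a P-complete problem.

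For item 2, we reduce from (F4). Let $\xi$ be written with $\top,\neg,\vee,\Box$, and take letters $p_\eta,\bar p_\eta$ for its subformulas $\eta$. Let $\Gamma$ consist of the clauses
$$\neg p_\eta\vee\neg\bar p_\eta,\qquad p_{\Box\eta}\to\Box p_\eta,\qquad\Box p_\eta\to p_{\Box\eta},$$
for the relevant subformulas. Let $\pi_1,\dots,\pi_k$ list the clause $p_\xi$, the clauses $p_\eta\vee\bar p_\eta$, and the usual clauses defining $\top,\neg,\vee$, with each $\neg p_\eta$ replaced by $\bar p_\eta$. Each $\pi_i$ is a disjunction of letters. Moreover, $\xi$ is globally satisfiable if and only if $\Delta=\Gamma\cup\{\pi_1,\dots,\pi_k\}$ is.

Put $s=k+2$ and $\ell=s+k+1$. Let $d_i=s+i$ for $1\le i\le k$, and $d_{k+1}=\ell+1$. With $i$ ranging over $1,\dots,k+1$, let $\varphi$ consist of:

- **(D1)** $\Box^\ell\gamma$ for $\gamma\in\Gamma$; $\ \neg\Box^\ell b$; and $\Box^d(p\to\Box p)$ for $s<d<\ell$ and each letter $p$ of $\Delta$;
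- **(D2)** $\Box^{d_i}z_i$; and $\Box^d\neg z_i$ for $1\le d\le\ell$, $d\ne s+i$;
- **(D3)** $\neg\Box c_i$; $\ \Box(b\to c_i)$; and $\Box^dc_i$ for $2\le d\le\ell$, $d\ne i+1$.

Let $\varphi'$ be the conjunction of $\varphi$, the clauses $\Box^{s+i}(p\to t)$ for $i\le k$ and $p$ in $\pi_i$, and
$$\Box^\ell t,\qquad\Box^{d_i}t\to\Box^{i+1}t\quad(1\le i\le k+1),\qquad\Box(b\to t),\qquad\neg\Box t.$$
Both formulas are in $\mathbf K_1^{core,\Box}$ and can be built in polynomial time. We claim that there is a counterexample if and only if $\Delta$ is globally satisfiable.

Suppose that $\Delta$ holds throughout a model with set of worlds $X$. Add a path $w,u_1,\dots,u_s$. For $1\le i\le k+1$, add a world $g_i$ without successors, seen by $w$ and by $u_i$. For each $x\in X$, add a path $u_s,(x,1),\dots,(x,k),x$, and give each $(x,i)$ the same letters of $\Delta$ as $x$.

Make $b$ true only at $u_1$, and $c_i$ false only at $g_i$. For $i\le k$, make $z_i$ true exactly at the worlds $(x,i)$, and make $z_{k+1}$ true exactly on $X$. Then $\varphi$ holds at $w$. An extension satisfying $\varphi'$ must mark all the worlds $(x,i)$ and all of $X$. Every $\Box^{d_i}t$ then holds, so every $g_i$ is marked, and so is $u_1$. This contradicts $\neg\Box t$.

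Now suppose that $\Delta$ is not globally satisfiable, and let $(M,w)$ satisfy $\varphi$. There are an index $i$ and a world $v\in W_{d_i}$ such that either $i\le k$ and $v$ falsifies $\pi_i$, or $i=k+1$ and $v\notin W_\ell$. Otherwise, by (D1), the set $W_\ell$ would be a non-empty generated submodel satisfying $\Delta$ throughout: each of its worlds would inherit a letter of $\pi_i$ from an ancestor in $W_{s+i}$.

Choose $g\in W_1$ that falsifies $c_i$, and mark every world except $v$ and $g$. By (D2) and the choice of $v$, the only set $W_d$ with $1\le d\le\ell$ that contains $v$ is $W_{s+i}$ if $i\le k$, and there is none if $i=k+1$. By (D3), $g$ falsifies $b$, and the only such sets that can contain $g$ are $W_1$ and $W_{i+1}$.

It follows that the clauses $\Box^{s+j}(p\to t)$, $\Box^\ell t$, $\Box(b\to t)$, and $\neg\Box t$ hold. The clause $\Box^{d_j}t\to\Box^{j+1}t$ has a false antecedent for $j=i$, and a true consequent for $j\ne i$. So $(M,w)$ extends to $\varphi'$, which proves the claim. Since ExpTime is closed under complement, item 2 follows. ∎

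## 6 Conclusions

We have measured the step from the weak to the strong notion of translation in the sub-propositional fragments of $\mathbf K_N$, over the class of all frames. The table collects the results. Each entry holds for every $N\ge1$, both with one fresh letter and with arbitrarily many.

| Language | Extension problems | Verification |
|---|---|---|
| Horn box, core box | in P, some P-complete | ExpTime-complete |
| Horn, core, and their diamond fragments | all non-trivial NP problems, up to polynomial-time equivalence | equivalent to second-order validity |
| Krom, Krom box, Krom diamond, full $\mathbf K_N$ | all non-trivial NP problems, up to polynomial-time equivalence | equivalent to second-order validity |

In particular, outside the first row no recursively enumerable calculus derives exactly the correct translations. Proposition 9 gives a syntactic restriction under which verification is decidable in all ten languages.

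Some questions remain open. Our formulas have unbounded modal depth, and we do not know whether a fixed depth suffices with one fresh letter. The construction also relies on exact path lengths, so it does not apply to the reflexive or transitive frames studied in [4].
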